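\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\bd}{\mathbf d}
\newcommand{\bD}{\mathbf D}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\allowdisplaybreaks
\title{Oblivious Transfer of Observables over Quantum Erasure Channels and the Jones Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In oblivious transfer of quantum states, Bob selects one tensor factor of Alice's system. We ask what the transfer costs when his alternatives overlap or fail to commute, so that he selects one of finitely many subalgebras of observables, for instance a measurement basis. For finite-dimensional subalgebras, normalized to have no common classical part, we determine the capacity over the qubit erasure channel with erasure probability $\epsilon$. We use Chou's honest-but-curious model, in which correctness and privacy are exact and are imposed on the final state. The capacity is $\inf_{k\geq0}(1-\epsilon+k\epsilon)/\log p_k$, where the integers $p_k$ are computed from the inclusion matrices as in the Jones tower. It can have infinitely many linear pieces. For small $\epsilon$ it equals $2\epsilon/\log\mathrm{Ind}$, where $\mathrm{Ind}$ is the largest Jones index of a subalgebra in the algebra they generate, so its slopes above $1$ form a discrete set. Our general scheme lets Alice hold the choice temporarily, and we give two settings where this is unnecessary. With a noiseless quantum link, the honest-but-curious capacity is $2\epsilon/\log\mathrm{Ind}$ for every $\epsilon$ and is attained with privacy after every message. Without the link and against malicious parties, the capacity is $\min\{2\epsilon,1-\epsilon\}$ for two conjugate qubit bases and $\min\{2\epsilon,\frac12,1-\epsilon\}$ for two classical bits, and the index formula holds at small $\epsilon$ for pairs of Pauli subalgebras.
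\end{abstract}

\section{Introduction}

Suppose that Alice holds $m$ qubits and that Bob wants the outcome of measuring all of them, either in the computational basis or in the Hadamard basis. Alice should not learn the basis, and Bob should be left with nothing except the outcome. This is an oblivious transfer, but it has no ``other message'': the two alternatives are incompatible, and delivering one destroys the other.

Chou \cite{chou} recently introduced oblivious transfer of quantum states over the erasure channel and proved that its capacity is $\min\{\epsilon,1-\epsilon\}$. There, Bob's alternatives are the two factors of a tensor product, and the formula has a direct reading. The chosen factor travels through unerased channel uses, and the other is lost in erased ones. This reading is unavailable in the example above, which raises the question of what the erasures pay for in general.

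In this paper, we let Bob choose among arbitrary subalgebras $\cA_1,\ldots,\cA_K$ of the observables of a finite-dimensional system. Alice holds $m$ such systems in an arbitrary joint state, and Bob must obtain exactly the restriction of that state to $\cA_c^{\otimes m}$. This covers subsystems, overlapping subsystems, projective measurements, and classical functions. We keep the resources and the security conditions of \cite{chou}.

Our main result is the honest-but-curious capacity of this task. Let $\cA$ be the algebra generated by the alternatives, $N_c$ the inclusion matrix of $\cA_c\subseteq\cA$, and $\lambda=\max_c\|N_c\|$. The number $\|N_c\|^2$ is the Jones index of the inclusion \cite{jones,ghj}. When erasures are the scarce resource, each system costs $\log\lambda$ of them. Thus a choice between two qubit bases costs half an erasure, whatever the nonzero angle between them. Testing a qutrit against one of two distinct nonorthogonal pure states costs the logarithm of the golden ratio, and no cost lies strictly between these two. For general $\epsilon$, each level of the Jones tower imposes one constraint, and infinitely many of them may be needed.

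The converse comes from a competition between the two privacy requirements. The only operation on Alice's data that is independent of the choice and spares every $\cA_c$ leaves her with no information on $\cA$. Whatever Bob does not receive must therefore be shared among Alice, Bob, and the environment so that neither party sees it. Hiding it from Bob forces Alice's share to be large compared with his, and hiding it from Alice forces the reverse. Alternating the two inequalities generates the tower. For the achievability, we show that these inequalities are essentially sufficient, by constructing the shares from an edge coloring of the graph of the inclusion.

The honest-but-curious definition of \cite{chou} constrains final states only, and our general scheme uses this freedom: Alice receives a copy of the choice and later loses it irreversibly. Two further theorems show that the role of the index does not depend on this feature. With a noiseless quantum link, the cost $\log\lambda$ is optimal and is attained with both parties' privacy holding after every message. For several pairs of Pauli subalgebras, including the opening example, the capacity is attained without the link against malicious parties. We do not determine the malicious capacity of a general family.

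\emph{Related work.} The closest work is \cite{chou}. We take from it the model, the idea of teleporting into erased positions, the Schmidt-rank bound on Bob's state, and the test by interactive hashing, which goes back to \cite{cs}. The classical erasure channel has 1-out-of-2 capacity $\min\{\epsilon,1-\epsilon\}$ \cite{ac}, and its capacity for selecting several messages is found in \cite{sc}. The limits of quantum protocols without a noisy resource are shown in \cite{lo}, and quantum protocols are known to violate some classical bounds on oblivious transfer reductions \cite{ww}. Multiplexing in conjugate bases is due to Wiesner \cite{wiesner}. The index has been related to entropy \cite{pp,gjl}, to the amount of information that can be hidden from a subalgebra \cite{fno}, to Landauer's bound \cite{longo}, and to information recovery from black holes \cite{corbeel}, and the Jones tower appears in teleportation \cite{conlon}. These works do not involve a hidden choice among subalgebras, nor does the study of exact transmission of algebras in \cite{ss}. The first step of our converse is the complementarity between correctable and private algebras \cite{bkk,cklt}. That dephasing in dimension $d$ needs a noise source of dimension only about $\sqrt d$, which can be reused, was shown in \cite{boes}. Our link-assisted scheme computes on Pauli-encrypted data as in \cite{childs,dns}.

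Section~\ref{sec:ps} defines the problem, and Section~\ref{sec:mr} states the results. The two halves of the capacity theorem are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Sections~\ref{sec:link} and~\ref{sec:mal} treat the link-assisted and malicious settings, and Section~\ref{sec:concl} lists open questions.

\section{Notation}

We write $[n]\triangleq\{1,\ldots,n\}$, and $\log$ is to base two. The algebra of $d\times d$ complex matrices is $M_d$, and $\cA'$ is the commutant of $\cA$. Subalgebras are unital and closed under adjoints. The all-ones vector is $\one$, inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\ket\Phi$ for a Bell pair and $\pi_{2^a}$ for the state of a register whose first $a$ qubits are maximally mixed and whose other qubits are $\ket0$. For $c\in\{1,2\}$, let $\bar c\triangleq3-c$.

\section{Problem Statement}\label{sec:ps}

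\begin{definition}\label{def:family}
A \emph{family} consists of subalgebras $\cA_1,\ldots,\cA_K$ of $M_d$, not all equal, such that
\begin{equation}
\cA'\cap\cA_1\cap\cdots\cap\cA_K=\mathbb CI,\label{eq:conn}
\end{equation}
where $\cA$ is the algebra they generate.
\end{definition}

Condition \eqref{eq:conn} excludes classical information that Bob receives under every choice and that Alice could simply announce. Remark~\ref{rem:conn} removes it from Theorem~\ref{thm:main}.

Write $\cA\cong\bigoplus_jM_{D_j}$ and $\cA_c\cong\bigoplus_iM_{d_{c,i}}$. The structure theorem for matrix algebras gives
\[
\mathbb C^d=\bigoplus_j\mathbb C^{D_j}\otimes\mathbb C^{\mu_j},\qquad
\mathbb C^{D_j}=\bigoplus_i\mathbb C^{d_{c,i}}\otimes\mathbb C^{N_c(i,j)},
\]
where only the second decomposition depends on $c$. The \emph{inclusion matrix} $N_c$ has no zero row or column, and the dimension vectors satisfy $\bD=N_c^T\bd_c$. We view $N_c$ as a bipartite multigraph with edges $\gamma=(i,j,t)$, $t\in[N_c(i,j)]$. For each $c$, the space $\mathbb C^d$ then has an orthonormal basis
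\[
\ket{\gamma,x,y},\qquad\gamma=(i,j,t),\quad x\in[d_{c,i}],\quad y\in[\mu_j].
\]
An element of $\cA_c$ acts only on $x$, by a matrix that depends only on $i$. An element of $\cA'$ acts only on $y$, by a matrix that depends only on $j$. Restriction to $\cA_c$ is the channel
\[
\Lambda_c\big(\kb{\gamma,x,y}{\gamma',x',y'}\big)\triangleq\delta_{\gamma\gamma'}\delta_{yy'}\kb{i,x}{i,x'},
\]
whose adjoint has range $\cA_c$.

\begin{definition}\label{def:prot}
In an $(n,m)$ \emph{protocol}, Alice holds $A=(\mathbb C^d)^{\otimes m}$, in a pure state $\Psi^{AR}$ with an inaccessible reference $R$, and Bob holds a choice $c\in[K]$. They start without shared entanglement or secret shared randomness.
\begin{itemize}
\item Alice sends $n$ qubits through the erasure channel. Independently for each qubit, with probability $\epsilon\in(0,1)$, the qubit goes to an inaccessible environment and Bob receives a flag.
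\item The parties exchange finitely many public classical messages before, between, and after the channel uses.
\item All registers are finite-dimensional, and local operations are isometries whose outputs are all retained.
\end{itemize}
At the end, Alice holds $Q_A$. Bob holds an output $B_c$ and a remainder $E_c$, which includes a classical record of the erased set $\mathsf S$. The transcript is $M=(M_0,F)$, where $F=1$ signals an abort. We write $\omega^{(c)}$ for the final state.
\end{definition}

\begin{definition}\label{def:hbc}
The size $m$ is $\delta$-\emph{achievable} in the honest-but-curious setting if some $(n,m)$ protocol satisfies the following for all $\Psi$ and $c$.
\begin{enumerate}
\item \emph{Abort probability.} $\mathbb P[F=1]\leq\delta$.
\item \emph{Correctness.} $\omega^{(c)}_{B_cR\mid F=0}=(\Lambda_c^{\otimes m}\otimes\id_R)(\Psi)$.
\item \emph{Bob's privacy.} The distribution of $M$ does not depend on $c$. Conditioned on a value of $M$ and on $\mathsf S=s$, the state of $Q_AR$ depends on neither $c$ nor $s$.
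\item \emph{Alice's privacy.} $\omega^{(c)}_{B_cE_cMR}=\big((\mathsf{Sim}_c\circ\Lambda_c^{\otimes m})\otimes\id_R\big)(\Psi)$ for a channel $\mathsf{Sim}_c$ that does not depend on $\Psi$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:mal}
For $K=2$, the size $m$ is $(\delta,\nu)$-\emph{achievable} in the malicious setting if Conditions 1--4 hold together with the following.
\begin{enumerate}\setcounter{enumi}{4}
\item \emph{Simulation.} For every strategy of a corrupted party, with initial and final registers $Z$ and $V$, one simulator reproduces the real final state within trace distance $\nu$ for all initial states.
\begin{itemize}
\item For a corrupted Bob, the simulator starts from $Z$, may request $\Lambda_{c'}^{\otimes m}(A)$ for one $c'$, and outputs $VM$. The states compared are those of $VMR$.
\item For a corrupted Alice, the simulator maps $Z$ to $A'VM$ without access to Bob's classical choice $C$. Bob outputs $\Lambda_C^{\otimes m}(A')$ if $F=0$ and an abort symbol otherwise. The states compared are those of $VMR$, $C$, and Bob's output.
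\end{itemize}
\end{enumerate}
\end{definition}

Let $M(\epsilon,n,\delta)$ be the largest $\delta$-achievable size. The capacity $C(\epsilon)$ is the supremum of the rates $r$ such that, for every $\delta>0$, the size $\lfloor nr\rfloor$ is $\delta$-achievable for all large $n$. We define $C^{\mathrm{mal}}(\epsilon)$ likewise, with all $\delta,\nu>0$, so that $C^{\mathrm{mal}}\leq C$. For $\cA_1=M_2\otimes I$ and $\cA_2=I\otimes M_2$, these are the definitions of \cite{chou}.

\section{Main Results}\label{sec:mr}

\subsection{Honest-but-Curious Setting}

Let $T_c\triangleq N_c^TN_c$ and $\lambda\triangleq\max_c\|N_c\|$. Since the subalgebras are not all equal,
\begin{equation}
\lambda^2\geq\max_c\frac{\|N_c^T\bd_c\|^2}{\|\bd_c\|^2}=\max_c\frac{\dim\cA}{\dim\cA_c}>1.\label{eq:dim}
\end{equation}
For $r\geq0$, define the \emph{tower numbers}
\begin{equation}
p_0\triangleq\max\bd_c^T\one,\qquad
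p_{2r+1}\triangleq\max\bD^TT_{c_1}\cdots T_{c_r}\one,\qquad
p_{2r+2}\triangleq\max\bD^TT_{c_1}\cdots T_{c_r}N_c^T\one,\label{eq:pk}
\end{equation}
with maxima over $c,c_1,\ldots,c_r\in[K]$. When all these indices equal $c$, the $k$-th expression is the sum of the block sizes at level $k$ of the Jones tower $\cA_c\subseteq\cA\subseteq\cdots$, whose inclusion matrices alternate between $N_c$ and $N_c^T$ \cite{ghj}. The proofs use only \eqref{eq:pk}.

\begin{theorem}\label{thm:main}
For every family and all $\epsilon,\delta\in(0,1)$, we have $M(\epsilon,n,\delta)=nC(\epsilon)+O(\sqrt n)$ with
\begin{equation}
C(\epsilon)=\inf_{k\geq0}\frac{1-\epsilon+k\epsilon}{\log p_k},\label{eq:cap}
\end{equation}
where a term with $p_k=1$ is $+\infty$.
\end{theorem}
\begin{proof}
The achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.
\end{proof}

The term $k=0$ says that Bob must receive enough qubits to hold his output. The limit $k\to\infty$ involves only the erasures and yields the index.

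\begin{corollary}\label{cor:index}
We have $C(\epsilon)\leq\epsilon/\log\lambda$, with equality whenever $\frac{\epsilon}{1-\epsilon}\leq\frac{2\log\lambda}{3\log d}$. The slope $1/\log\lambda$ is either at most $1$ or one of the numbers
\[
\frac1{\log(2\cos(\pi/q))},\quad q=4,5,6,\ldots,\qquad\text{that is,}\quad2,\ 1.440\ldots,\ 1.261\ldots,\ \ldots,
\]
and each of these numbers occurs.
\end{corollary}

\begin{corollary}\label{cor:ex}
\begin{enumerate}[(i)]
\item If $\cA=M_d$, then
\[
C(\epsilon)=\min\Big\{\frac{1-\epsilon}{\log p_0},\ \frac{1+\epsilon}{\log p_2},\ \frac{\epsilon}{\log\lambda}\Big\}.
\]
In particular, a choice among any number of orthonormal bases whose projectors generate $M_d$ has capacity $\min\{2\epsilon,1-\epsilon\}/\log d$.
\item Suppose that $\cA$ consists of the diagonal matrices and that $\cA_c$ consists of the functions of $f_c(x)$, $x\in[d]$. If $a$ is the largest size of an image and $b$ the largest size of a fiber of the $f_c$, then
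\[
C(\epsilon)=\min\Big\{\frac{1-\epsilon}{\log a},\ \frac1{\log d},\ \frac{2\epsilon}{\log b}\Big\}.
\]
\item If $\cA_1,\cA_2\subset M_3$ are generated by two noncommuting rank-one projectors, one each, then $C(\epsilon)=\min\{1-\epsilon,\ \epsilon/\log\varphi\}$, where $\varphi=(1+\sqrt5)/2$.
\item For some family in $M_8$, the function $C$ has infinitely many linear pieces.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:index} and~\ref{cor:ex}]
See the Appendix.
\end{proof}

Part (i) with $p_0=\lambda=2$ and $p_2=8$ recovers the honest-but-curious capacity of \cite{chou}.

\subsection{Privacy After Every Message}

Call a protocol \emph{link-assisted} if the parties may also exchange qubits noiselessly in both directions. Call it \emph{stepwise private} if the following hold after every message of an honest execution.
\begin{itemize}
\item The joint states of Alice's registers, the transcript, and $R$ under any two choices are within trace distance $2^{-\sqrt n}$.
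\item Condition 4 holds exactly for Bob's current registers, with a simulator that may depend on the step.
\end{itemize}

\begin{theorem}\label{thm:link}
For every family and every $\epsilon\in(0,1)$, the honest-but-curious capacity of link-assisted protocols is $\epsilon/\log\lambda$. Every smaller rate is achieved by stepwise private protocols with $O(n)$ messages.
\end{theorem}
\begin{proof}
See Section~\ref{sec:link}.
\end{proof}

\subsection{Malicious Setting}

The next theorem uses no quantum link.

\begin{theorem}\label{thm:mal}
\begin{enumerate}[(i)]
\item For the computational and Hadamard bases of a qubit and all $\epsilon\in(0,1)$,
$C^{\mathrm{mal}}(\epsilon)=C(\epsilon)=\min\{2\epsilon,1-\epsilon\}$.
\item For two classical bits, i.e., two qubits with $\cA_c$ generated by the Pauli $Z$ on qubit $c$, and all $\epsilon\in(0,1)$,
$C^{\mathrm{mal}}(\epsilon)=C(\epsilon)=\min\{2\epsilon,\frac12,1-\epsilon\}$.
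\item For a family of two subalgebras spanned by Pauli operators on $q$ qubits and $\epsilon\leq1/(10q+2)$,
$C^{\mathrm{mal}}(\epsilon)=C(\epsilon)=\epsilon/\log\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:mal}.
\end{proof}

By (ii), the quantum erasure channel transfers classical strings at a higher rate than its classical counterpart \cite{ac} for every $\epsilon<\frac12$, and at twice the rate for $\epsilon\leq\frac14$.

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

Let $C^*$ denote the right side of \eqref{eq:cap}. The subalgebras $\cA_c^{\otimes m}$ generate $\cA^{\otimes m}$ and satisfy \eqref{eq:conn}, because intersections of subspaces commute with tensor powers. Their inclusion matrices are $N_c^{\otimes m}$, so their tower numbers are $p_k^m$. We therefore state the lemmas of this section and the next for a single copy, and apply them to the tensor power.

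\subsection{Preliminaries}

Recall that in teleportation \cite{tele} the Bell outcome is uniform and independent of the input. The measured qubits are left in the Bell state named by the outcome, and the input reappears, up to a known Pauli operator, on the other half of the pair. If that half was erased and the outcome is announced, the effect on the parties is to trace out the input. We call this \emph{discarding} a qubit. It uses one erased position.

The first lemma chooses the size $\alpha_j$ of Alice's share in block $j$ of $\cA$, and the size $\beta_{c,i}$ of Bob's share in block $i$ of $\cA_c$.

\begin{lemma}\label{lem:sizes}
Suppose that $u\geq1$ and $p_k\leq vu^k$ for all $k\geq0$, and let $e\triangleq\lceil\log(4Ku)\rceil$. Then there are vectors $\alpha,\beta_1,\ldots,\beta_K$ with entries in $\{1,2,4,\ldots\}$ such that, for all $c$,
\begin{equation}
N_c\alpha\leq2^e\beta_c,\qquad N_c^T\beta_c\leq2^e\alpha,\qquad\bd_c^T\beta_c\leq4v.\label{eq:sizes}
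\end{equation}
\end{lemma}
\begin{proof}
Let $w\triangleq2Ku$ and $T\triangleq\sum_cT_c$, and define
\[
\alpha\triangleq\sum_{r\geq0}\frac{T^r}{w^{2r}}\Big(\one+\frac1w\sum_cN_c^T\one\Big),\qquad\beta_c\triangleq\one+\frac{N_c\alpha}{w}.
\]
Expanding $T^r$ and using \eqref{eq:pk} gives $\bD^T\alpha/w\leq\sum_{k\geq1}K^kp_k/w^k\leq v$. Since $\bD$ is positive, the series converges. We have $\alpha\geq\one$, $\beta_c\geq\one$, $N_c\alpha\leq w\beta_c$, and $\bd_c^T\beta_c\leq p_0+v\leq2v$. Moreover,
\[
N_c^T\beta_c=N_c^T\one+\frac{T_c\alpha}w\leq w\Big(\frac1w\sum_{c'}N_{c'}^T\one+\frac{T\alpha}{w^2}\Big)\leq w\alpha.
\]
Rounding every entry up to a power of two loses at most a factor of two in each inequality, and $2w\leq2^e$.
\end{proof}

The second lemma builds the shares. The first two inequalities in \eqref{eq:sizes} serve as the degree bounds of an edge coloring.

\begin{lemma}\label{lem:enc}
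Assume \eqref{eq:sizes}. There are isometries $V_c:\mathbb C^d\to QYW'$, where $Y$ has $\lceil\log4v\rceil$ qubits and $W'$ has $e+\lceil\log(2e+1)\rceil$ qubits, with the following properties.
\begin{enumerate}[(i)]
\item The channel $\Gamma(\rho)\triangleq\Tr_{YW'}[V_c\rho V_c^\dagger]$ does not depend on $c$.
\item Up to an isometry that depends only on $c$, the channel $\Tr_{QW'}[V_c\rho V_c^\dagger]$ consists of applying $\Lambda_c$ and appending $\pi_{\beta_{c,i}}$, where $i$ is the block label of the output.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $c$, and write $\alpha_j=2^{a_j}$ and $\beta_{c,i}=2^{b_i}$. We first construct a unit vector $\chi_\gamma$ on registers $Q'B'W'$ for each edge $\gamma=(i,j,t)$, such that
\begin{align}
\Tr_{B'W'}\kb{\chi_\gamma}{\chi_{\gamma'}}&=\delta_{\gamma\gamma'}\,\pi_{\alpha_j}&&\text{if $\gamma,\gamma'$ share the vertex $i$,}\label{eq:oi}\\
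\Tr_{Q'W'}\kb{\chi_\gamma}{\chi_{\gamma'}}&=\delta_{\gamma\gamma'}\,\pi_{\beta_{c,i}}&&\text{if $\gamma,\gamma'$ share the vertex $j$.}\label{eq:oj}
\end{align}
Define the \emph{type} of $\gamma$ as $\Delta\triangleq a_j-b_i$. By \eqref{eq:sizes}, we have $|\Delta|\leq e$. In the subgraph of edges of type $\Delta$, \eqref{eq:sizes} also shows that each $i$ has degree at most $2^{e-\Delta}$ and each $j$ has degree at most $2^{e+\Delta}$.

Let $\Delta\geq0$. Split each vertex $j$ of this subgraph into $4^\Delta$ vertices of degree at most $2^{e-\Delta}$, and label them by the Pauli operators on $\Delta$ qubits. By K\H{o}nig's theorem, a bipartite multigraph has a proper edge coloring with as many colors as its maximum degree. Each edge thus receives a label $P_\gamma$ and a color $z_\gamma\in\{0,1\}^{e-\Delta}$. Distinct edges at the same $i$ have distinct colors, and distinct edges at the same $j$ have distinct pairs $(P_\gamma,z_\gamma)$. Define
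\[
\ket{\chi_\gamma}\triangleq\big(\ket\Phi^{\otimes b_i}\big)^{Q'B'}\otimes\big((I\otimes P_\gamma)\ket\Phi^{\otimes\Delta}\big)^{Q'W'}\otimes\ket{z_\gamma}^{W'}\otimes\ket\Delta^{W'}.
\]
The first factor uses the first $b_i$ qubits of $Q'$ and $B'$, and the second uses the next $\Delta$ qubits of $Q'$. The type occupies a fixed part of $W'$, and unused qubits are $\ket0$. For $\Delta<0$, use the same construction with $|\Delta|$, exchanging the roles of $(j,Q')$ and $(i,B')$.

The cases $\gamma=\gamma'$ of \eqref{eq:oi} and \eqref{eq:oj} are immediate. If two edges differ in type or color, the trace over $W'$ already vanishes. Consider distinct adjacent edges of equal color and equal type $\Delta\geq0$. They share $j$ and not $i$, and their Pauli labels differ. Their second factors are therefore orthogonal, which gives \eqref{eq:oj}. The case $\Delta<0$ is symmetric.

Now set
\[
V_c\ket{\gamma,x,y}\triangleq\ket{j,y}^{Q''}\ket{i,x}^{B}\ket{\chi_\gamma}^{Q'B'W'},\qquad Q\triangleq Q''Q'.
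\]
For $\rho=\kb{\gamma,x,y}{\gamma',x',y'}$, we have
\begin{align*}
\Tr_{BB'W'}[V_c\rho V_c^\dagger]&\overset{(a)}=\delta_{\gamma\gamma'}\delta_{xx'}\kb{j,y}{j,y'}\otimes\pi_{\alpha_j},\\
\Tr_{QW'}[V_c\rho V_c^\dagger]&\overset{(b)}=\delta_{\gamma\gamma'}\delta_{yy'}\kb{i,x}{i,x'}\otimes\pi_{\beta_{c,i}},
\end{align*}
where
\begin{enumerate}[(a)]
\item holds because the trace over $B$ forces $i=i'$, so that \eqref{eq:oi} applies;
\item holds because the trace over $Q''$ forces $j=j'$, so that \eqref{eq:oj} applies.
\end{enumerate}
The first map preserves the trace, so $V_c$ is an isometry. That map measures $j$, traces out $\mathbb C^{D_j}$, and appends $\pi_{\alpha_j}$, which proves (i). Finally, $BB'$ is confined to a subspace of dimension $\bd_c^T\beta_c\leq4v$. Embedding this subspace in $Y$ gives (ii).
\end{proof}

\subsection{Coding Scheme}

Let $n'\triangleq n-\kappa\sqrt n$ for a constant $\kappa$, and let $m\leq C^*n'$. By the definition of $C^*$, we have $p_k^m\leq vu^k$ for all $k$, where $v\triangleq2^{(1-\epsilon)n'}$ and $u\triangleq2^{\epsilon n'}$. Apply Lemmas~\ref{lem:sizes} and~\ref{lem:enc} to the $m$-fold family. Let $n_Y$ and $n_W$ be the numbers of qubits of $Y$ and $W'$, each increased by $\lceil\log K\rceil$. The scheme is Algorithm~\ref{alg:main}.

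\begin{algorithm}[ht]
\caption{Honest-but-curious transfer of a subalgebra}\label{alg:main}
\begin{enumerate}
\item Alice sends halves of $n$ Bell pairs through the channel.
\item Bob announces $\mathsf S$. The parties abort if $|\mathsf S|<n_W$ or $n-|\mathsf S|<n_Y$.
\item Bob teleports a copy $\ket c$ of his choice to Alice through unerased pairs.
\item Alice applies $V_c$ to $A$, controlled on this copy. She discards $W'$ and the copy through erased pairs, and teleports $Y$ to Bob through unerased pairs.
\item Bob unpacks $Y$ into $BB'$ and outputs $B$.
\end{enumerate}
\end{algorithm}

\subsection{Coding Scheme Analysis}

\subsubsection{Abort probability}
We have $n_Y=(1-\epsilon)n'+O(1)$ and $n_W=\epsilon n'+O(\log n)$. By Hoeffding's inequality, a sufficiently large $\kappa$ makes the abort probability at most $\delta$ for all large $n$. An abort occurs before $A$ or $c$ is used, so Conditions 3 and 4 hold on that event.

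\subsubsection{Bob's privacy}
On success, the transcript consists of $\mathsf S$ and uniform Bell outcomes, so its distribution is independent of $c$ and $\Psi$. Given the transcript, the state of $Q_AR$ is the product of $(\Gamma\otimes\id_R)(\Psi)$, the Bell states that Alice announced, and her maximally mixed unused halves. By Lemma~\ref{lem:enc}(i), this state is independent of $c$. Since the transcript contains $\mathsf S$, Condition 3 follows.

\subsubsection{Correctness and Alice's privacy}
Given a successful transcript, Bob holds $BB'$ together with registers that are independent of the input. Lemma~\ref{lem:enc}(ii) then gives Conditions 2 and 4. Hence $M(\epsilon,n,\delta)\geq nC^*-O(\sqrt n)$.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}

Fix a protocol satisfying Conditions 1--4. All probabilities in this section refer to a maximally entangled input. Because nothing is deleted locally, the execution with a given choice, transcript, and erased set $s$ is described by one linear operator from $A$ to $Q_AB_cE_cW_s$. Here $W_s$ consists of the $|s|$ erased qubits.

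Fix a successful transcript of positive probability. By Condition 3, it has positive probability under every choice. For each $c$, pick any erased set $s_c$ compatible with it, and let $G_c\neq0$ be the corresponding operator. We regard the $m$-fold family as a single-copy family until Section~\ref{sec:comb}.

\subsection{What each party can observe}

\begin{lemma}\label{lem:alg}
The operators $G_c$ can be rescaled to isometries with the following properties.
\begin{enumerate}[(i)]
\item For every operator $O$ on $B_cE_c$, we have $G_c^\dagger OG_c\in\cA_c$.
\item For $a\in\cA_c$, we have $G_ca=\hat aG_c$, where $\hat a$ acts on the basis $\ket{i,x}$ of $B_c$ by the same matrices as $a$.
\item For every operator $O$ on $Q_A$, the operator $G_c^\dagger OG_c$ lies in $\cA'$ and does not depend on $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transcript and the erased set are classical parts of Bob's view. Condition 4 therefore puts $G_c^\dagger OG_c$ in the range of $\Lambda_c^\dagger$, which is (i).

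Let $G$ range over the operators of all successful executions with choice $c$. A linear map is determined by its action on half of a maximally entangled state. Hence Condition 2 gives a constant $p>0$ with $\sum_GG^\dagger\hat aG=p\Lambda_c^\dagger(\hat a)=pa$ for all $a\in\cA_c$. Since $a\mapsto\hat a$ is a unital $*$-homomorphism,
\[
\sum_G(\hat aG-Ga)^\dagger(\hat aG-Ga)=p\,(a^\dagger a-a^\dagger a-a^\dagger a+a^\dagger a)=0,
\]
which proves (ii).

An operator $O$ on $Q_A$ commutes with $\hat a$, so (ii) gives $G_c^\dagger OG_c\in\cA_c'$. By Condition 3, the maps $O\mapsto G_c^\dagger OG_c$ for different $c$ are positive multiples of one another. Their range is thus contained in $\bigcap_c\cA_c'=\cA'$. Taking $O=I$ and using (i), we find that $G_c^\dagger G_c$ lies in $\cA'$ and in every $\cA_{c'}$. It is a scalar by \eqref{eq:conn}. After rescaling the $G_c$ to isometries, the maps agree at $O=I$, and hence everywhere.
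\end{proof}

\subsection{Rank inequalities}

The next lemma shows that every successful execution contains shares like those of Lemma~\ref{lem:sizes}.

\begin{lemma}\label{lem:rank}
There are vectors $\alpha,\beta_1,\ldots,\beta_K$ of positive integers such that, for all $c$,
\begin{equation}
N_c\alpha\leq2^{|s_c|}\beta_c,\qquad N_c^T\beta_c\leq2^{|s_c|}\alpha,\qquad\bd_c^T\beta_c\leq2^{n-|s_c|}.\label{eq:rank}
\end{equation}
The first two inequalities also hold for link-assisted protocols.
\end{lemma}
\begin{proof}
Fix $c$, and let $\psi_\gamma\triangleq G_c\ket{\gamma,1,1}$ for each edge $\gamma=(i,j,t)$. By Lemma~\ref{lem:alg}(i), the marginal of $\psi_\gamma$ on $B_cE_c$ depends only on $i$. Call it $\sigma_i$, and let $\beta_{c,i}$ be its rank. The compression of an element of $\cA'$ to $\bigoplus_j\mathbb C^{D_j}\otimes\ket1$ is a scalar on each summand. By Lemma~\ref{lem:alg}(iii), the marginal of $\psi_\gamma$ on $Q_A$ therefore depends only on $j$, and not on $c$. Call it $\tau_j$, and let $\alpha_j$ be its rank. The same two statements show that
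\begin{equation}
\langle\psi_{\gamma'}|O|\psi_\gamma\rangle=0\quad\text{for $\gamma\neq\gamma'$, whenever $O$ acts on $Q_A$ alone or on $B_cE_c$ alone.}\label{eq:off}
\end{equation}
We use the following consequence of the Schmidt decomposition: if two vectors on $XX'$ satisfy $\Tr_{X'}\kb{\psi}{\psi'}=0$, then their marginals on $X'$ have orthogonal supports.

Fix $i$. By \eqref{eq:off} for $Q_A$, the marginals on $B_cE_cW_{s_c}$ of the $\psi_\gamma$, for the edges $\gamma$ at $i$, have orthogonal supports. The support belonging to $(i,j,t)$ has dimension $\alpha_j$, because $\psi_\gamma$ is pure, and it lies in $\supp\sigma_i\otimes W_{s_c}$. Counting dimensions gives
\[
\sum_jN_c(i,j)\,\alpha_j\leq2^{|s_c|}\beta_{c,i}.
\]
Next fix $j$. By \eqref{eq:off} for $B_cE_c$, the marginals on $Q_AW_{s_c}$ for the edges at $j$ have orthogonal supports. These have dimensions $\beta_{c,i}$ and lie in $\supp\tau_j\otimes W_{s_c}$, so
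\[
\sum_iN_c(i,j)\,\beta_{c,i}\leq2^{|s_c|}\alpha_j.
\]
Neither these steps nor Lemma~\ref{lem:alg} restricts the noiseless communication.

For the third inequality, let $\sigma$ be Bob's marginal when $G_c$ acts on the maximally entangled input. By Lemma~\ref{lem:alg}(ii), the input $\ket{\gamma,x,1}$ leaves $B_c$ in the state $\ket{i,x}$ and gives Bob a marginal of rank $\beta_{c,i}$. The supports of these marginals lie in $\supp\sigma$ and are orthogonal for distinct $(i,x)$. Thus $\operatorname{rank}\sigma\geq\bd_c^T\beta_c$. On the other hand, as observed in \cite{chou}, the Schmidt rank between Bob and all other systems starts at one, is not increased by local operators or erased transmissions, and at most doubles with each unerased qubit. Hence $\operatorname{rank}\sigma\leq2^{n-|s_c|}$.
\end{proof}

\subsection{Combining the inequalities}\label{sec:comb}

Let $\xi\triangleq\sqrt{(n/2)\ln(4K/(1-\delta))}$, and call $s$ \emph{typical} if $\big||s|-\epsilon n\big|\leq\xi$. By Hoeffding's inequality, for each $c$, the transcripts compatible with no typical set have total probability at most $(1-\delta)/(2K)$. The distribution of the transcript is common to all $c$, and success has probability at least $1-\delta$. We may therefore choose the successful transcript so that all the $s_c$ are typical.

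Put $w\triangleq2^{\epsilon n+\xi}$ and $g\triangleq2^{(1-\epsilon)n+\xi}$. With the matrices of the $m$-fold family, and for any $c,c_1,\ldots,c_r$,
\[
g\overset{(a)}\geq\bd_c^T\beta_c\overset{(b)}\geq\frac{\bD^T\alpha}w\overset{(c)}\geq\frac{\bD^TT_{c_1}\cdots T_{c_r}\alpha}{w^{2r+1}},
\]
where
\begin{enumerate}[(a)]
\item is the third inequality in \eqref{eq:rank};
\item holds by the first inequality in \eqref{eq:rank} and $\bD=N_c^T\bd_c$;
\item holds because the first two inequalities give $T_{c'}\alpha\leq w^2\alpha$ for every $c'$.
\end{enumerate}
We also have $\beta_c\geq\one$, $\alpha\geq\one$, and $\alpha\geq N_c^T\one/w$. Substituting these bounds gives $p_k^m\leq gw^k$ for all $k\geq0$. With $\epsilon_*\triangleq\min\{\epsilon,1-\epsilon\}$, it follows that
\[
m\log p_k\leq(1-\epsilon+k\epsilon)n+(k+1)\xi\leq(1-\epsilon+k\epsilon)(n+\xi/\epsilon_*).
\]
Hence $m\leq C^*(n+\xi/\epsilon_*)$, which completes the proof of Theorem~\ref{thm:main}.

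\begin{remark}\label{rem:conn}
If \eqref{eq:conn} fails, its left side is a commutative algebra. The restrictions of the $\cA_c$ to the range of any one of its minimal projections satisfy \eqref{eq:conn}. Theorem~\ref{thm:main} then holds with $p_k$ replaced by its maximum over these restrictions. For the converse, restrict the inputs. For the achievability, Alice measures the minimal projections on each copy after Step 2 and announces the results, which are functions of Bob's output under every choice. The tower numbers of the resulting tensor product are at most the $m$-th powers of the maxima, so Lemmas~\ref{lem:sizes} and~\ref{lem:enc} apply with the same $u$ and $v$.
\end{remark}

\section{Proof of Theorem~\ref{thm:link}}\label{sec:link}

\subsection{Converse}

Take $c$ with $\|N_c\|=\lambda$. For any successful execution with choice $c$ and erased set $s$, Lemma~\ref{lem:rank} gives a positive vector $\alpha$ with $T_c^{\otimes m}\alpha\leq4^{|s|}\alpha$. For a nonnegative matrix, such an inequality bounds the spectral radius, so $|s|\geq m\log\lambda$. Hence $\mathbb P[\operatorname{Bin}(n,\epsilon)\geq m\log\lambda]\geq1-\delta$, and $m\log\lambda\leq\epsilon n+O(\sqrt n)$.

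\subsection{Coding Scheme}

The parties process the input in blocks of $\ell$ systems, padding the last block if necessary. Submultiplicativity of the norm gives
\begin{equation}
p_k\leq\max_c\|\bd_c\|\,\lambda^k\sqrt d\leq d^{3/2}\lambda^k.\label{eq:growth}
\end{equation}
Lemmas~\ref{lem:sizes} and~\ref{lem:enc}, with $u=\lambda^\ell$ and $v=d^{3\ell/2}$, thus give block isometries $V_c$ for which $W'$ has $e'=\ell\log\lambda+O(\log\ell)$ qubits. All of them dilate the same channel $\Gamma$. By uniqueness of Stinespring dilations, $V_c=U_cV_1$ for unitaries $U_c$ on $YW'$.

Identify the choices with bit strings, let $\tilde C$ be a register for one such string, and let $O\triangleq\tilde CYW'$ have $q$ qubits. Fix a circuit on $O$ that applies $U_c$ controlled on $\tilde C=c$. We take it to consist of CNOT gates, Hadamard gates, and gates $R_\theta=\operatorname{diag}(1,e^{\mathrm i\theta})$, which generate every unitary exactly up to a phase \cite{barenco}.

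Alice sends halves of $n$ Bell pairs, and Bob announces $\mathsf S$. Her halves at erased positions are maximally mixed and independent of everything outside the environment. She keeps $2q$ of them as a \emph{key} $\zeta$, which labels a Pauli operator $P_\zeta$ on $O$. She sends Bob $b\triangleq\lceil\sqrt n\rceil+1$ of them as a \emph{counter} $r\in\{0,\ldots,2^b-1\}$, to which he adjoins a carry qubit. She also sends him $e'$ of them per block, for discarding. The parties abort if there are too few erasures. Each block is then handled as follows.
\begin{enumerate}
\item Alice applies $V_1$, prepares $\tilde C$ in $\ket0$, applies $P_\zeta$ to $O$ controlled on the key, and sends $O$ to Bob. He applies $X^c$ to $\tilde C$.
\item The parties run the circuit gate by gate.
\begin{itemize}
\item For a CNOT or Hadamard gate $H$, Bob applies $H$. Alice permutes the key values so that $P_\zeta$ becomes $HP_\zeta H^\dagger$ up to a phase.
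\item For a gate $R_\theta$, Bob coherently adds the value $z\in\{0,1\}$ of the target qubit to the counter and sends the counter to Alice. She applies $\ket{r'}\mapsto e^{\mathrm i\theta(-1)^xr'}\ket{r'}$, where $x$ is the exponent of $X$ on the target in $P_\zeta$. She returns the counter, and Bob subtracts $z$.
\end{itemize}
\item Bob applies $X^c$ to $\tilde C$ again and discards $W'$. Only then does Alice send him the key. He decrypts $\tilde CY$, returns the key, and unpacks $Y$.
\end{enumerate}

\subsection{Coding Scheme Analysis}

Suppose that, at the start of a block and with the environment traced out, $\zeta$ and $r$ are uniform classical values independent of all other registers. Fix their values. Up to a global phase, the procedure for $R_\theta$ applies $\ket z\mapsto e^{\mathrm i\theta(-1)^xz}\ket z$, which is proportional to $X^xR_\theta X^x$, and it restores $r$. After each gate, $O$ therefore holds the correct intermediate state, encrypted with the current key, which remains uniform. After Step 3, the registers $QY$ are in the state produced by $V_c$ with $W'$ traced out, whatever the values of $\zeta$ and $r$. The key and counter are thus again uniform and independent, and they can be reused. Conditions 2--4 follow from Lemma~\ref{lem:enc} as before.

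We turn to stepwise privacy. Until Bob receives the key, $O$ is maximally mixed and independent of $R$ and of his other registers, apart from his own addition into the counter. When he receives the key, $W'$ is gone, and his view can be generated from $Y$ and a uniform key. Lemma~\ref{lem:enc}(ii) gives the required simulator.

When Alice does not hold the counter, her joint state with $R$ and the transcript is independent of $c$. Indeed, for fixed $\zeta$ and $r$, the choice affects only registers that Bob holds or has discarded. When she holds the counter, tracing out $O$ removes the coherence in $z$, so the counter contains $r+z$ for a classical bit $z$. Replacing $r+z$ by $r$ changes the state by at most $2^{-b}$ in trace distance and makes it independent of $c$. Her states for two choices are hence within $2^{1-b}\leq2^{-\sqrt n}$.

For fixed $\ell$, the scheme uses $O(n)$ messages and $\lceil m/\ell\rceil e'+O(\sqrt n)$ erasures. It achieves every rate below $\epsilon\ell/e'$, which tends to $\epsilon/\log\lambda$ as $\ell\to\infty$.

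\section{Proof of Theorem~\ref{thm:mal}}\label{sec:mal}

The upper bounds follow from $C^{\mathrm{mal}}\leq C$ and Corollaries~\ref{cor:index} and~\ref{cor:ex}. For the lower bounds, we first modify the malicious protocol of \cite{chou} so that its surplus unerased positions carry a register that Bob always receives. We then reduce each case to this protocol.

\subsection{Preliminaries}

Interactive hashing \cite[Lemma II.5]{kww} is a classical protocol in which Bob inputs a string in $\{0,1\}^h$ and both parties obtain two distinct strings. It has the following properties.
\begin{itemize}
\item An honest Bob's input is one of the outputs. If the input is uniform, it is equally likely to be either output, given the view of any Alice.
\item If Alice is honest, then for any Bob and any fixed $\mathcal B\subseteq\{0,1\}^h$, both outputs lie in $\mathcal B$ with probability at most $16|\mathcal B|/2^h$.
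\end{itemize}
Both properties hold against quantum parties as well, since the honest party is classical and only the conditional probabilities of the messages matter.

\subsection{Transfer with a Common Register}

\begin{lemma}\label{lem:three}
Let $\rho_0\geq0$, $0<\rho_1<\epsilon$, and $\rho_0+\rho_1<1-\epsilon$. Suppose that Alice holds a register $Y_0$ of $\lfloor\rho_0n\rfloor$ qubits and registers $Y_1,Y_2$ of $\lfloor\rho_1n\rfloor$ qubits each, and that Bob is to receive $Y_0Y_c$. For this task, $n$ channel uses suffice to meet Conditions 1--5 with $\delta,\nu\to0$.
\end{lemma}
\begin{proof}
Choose $\rho\in(\rho_1,\epsilon)$ with $\rho_0+\rho<1-\epsilon$, and set
\[
b\triangleq\lfloor\rho n\rfloor,\quad t\triangleq\lfloor n^{0.6}\rfloor,\quad w\triangleq\lfloor n^{0.8}\rfloor,\quad b_0\triangleq\lfloor(1-\epsilon)n\rfloor-b-2t,\quad h\triangleq\Big\lfloor\log\binom bt\Big\rfloor.
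\]
Fix an injection $\mathsf{Set}$ from $\{0,1\}^h$ to the $t$-subsets of $[b]$. Also fix a quantum code that encodes $\lfloor\rho_1n\rfloor$ qubits in $b-t$ qubits with distance greater than $3w$. It exists for large $n$, because quantum codes of any fixed rate below one can have positive relative distance \cite{css}. The protocol is as follows.
\begin{enumerate}
\item Alice sends halves of $n$ Bell pairs. Bob aborts unless at least $b$ are erased and at least $b_0+b+t$ are not.
\item Bob draws $\eta\in\{0,1\}^h$ uniformly and announces disjoint ordered lists of positions $L_0,L_1,L_2$, of lengths $b_0,b,b$. They are uniformly random subject to one constraint: an entry is erased if and only if it belongs to $L_{\bar c}$ and its place is outside $\mathsf{Set}(\eta)$.
\item The parties run interactive hashing on $\eta$. Bob publicly names the outputs $\eta_1,\eta_2$ so that $\eta_{\bar c}=\eta$.
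\item Alice selects $t$ entries of $L_0$ uniformly. These entries, and the entries of $L_k$ at the places $\mathsf{Set}(\eta_k)$ for $k=1,2$, are \emph{tested}. Bob measures them in the computational basis and reports the results. Alice measures her halves and aborts on any disagreement.
\item Alice teleports $Y_0$ through the first untested entries of $L_0$. For $k=1,2$, she teleports the encoding of $Y_k$ through the untested entries of $L_k$. Bob recovers $Y_0Y_c$.
\end{enumerate}
A malformed message causes an abort.

\emph{Corrupted Alice.} Consider the execution in which all transmitted qubits are retained and Bob does not decode. Given the number of erasures, permutation symmetry makes the lists uniform and independent of $(c,\eta)$. By the first property of interactive hashing, the naming in Step 3 is uniform under either choice. The tested positions are determined by the transcript. The map from $Z$ to $VM$ and the transmitted qubits is therefore the same for both choices. The simulator runs this execution with $c=1$ and applies Bob's decoding to all three lists. The simulation is exact, since the real Bob never acts on an erased qubit.

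\emph{Honest parties.} Step 1 aborts with vanishing probability. Every tested position is unerased, so Step 4 never aborts, and Bob recovers $Y_0Y_c$ exactly. The preceding paragraph shows that the transcript is independent of $c$. Given the erased set, Alice's halves are maximally mixed, and Bob's messages affect her state only by fixing the tested halves to the reported values. Her final state with $R$ thus depends only on the transcript and the input, which gives Condition 3. All untested entries of $L_{\bar c}$ are erased, so $Y_{\bar c}$ is discarded, which gives Condition 4.

\emph{Corrupted Bob.} The simulator runs the channel, Alice, and Bob's strategy. It lets $c'$ index whichever of $L_1,L_2$ has fewer erased entries, breaking ties arbitrarily. In Step 5 it requests $Y_0Y_{c'}$ and substitutes a fixed state for the other register.

Let $y\triangleq tw/(2n)$, which tends to infinity. If a list has more than $w$ erased entries, the hypergeometric Chernoff bound shows that $t$ uniformly chosen places contain fewer than $y$ of them with probability at most $e^{-y/4}$. This applies directly to $L_0$. Suppose next that both $L_1$ and $L_2$ have more than $w$ erased entries. Let $\mathcal B$ consist of the strings whose set of places contains fewer than $y$ erased entries of $L_1$, or fewer than $y$ of $L_2$. Then $|\mathcal B|/2^h\leq4e^{-y/4}$. Except with probability $64e^{-y/4}$, one of the hashing outputs is outside $\mathcal B$, so at least $y$ erased positions are tested, however Bob names the outputs. Alice's results at erased positions are uniform and independent of Bob's report. A test containing $y$ of them is therefore passed with probability at most $2^{-y}$.

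Consequently, except with vanishing probability, reaching Step 5 implies that $L_0$ and $L_{c'}$ each have at most $w$ erased entries, and that at most $(1-\epsilon)n+t$ positions are unerased in total. The remaining list then has at most $2w+3t+1\leq3w$ unerased entries. Fix such an erased set and a transcript. Alice's operations commute with Bob's, so we may evaluate hers first. They place the codeword of the unrequested register, up to a Pauli operator, on qubits of which at most $3w$ reach Bob. By the distance of the code, these qubits are in a fixed state, independent of all the other registers that reach Bob and of $ZR$. The substitution thus leaves this branch unchanged, which proves Condition 5.
\end{proof}

\subsection{Reductions}

Suppose that a channel $\mathcal E$ maps a fixed number of input systems to $Y_0Y_1Y_2$. Suppose also that there are channels $\mathcal D_c$, $\mathcal S_c$, and $\mathcal F$ such that, with $\Lambda_c$ applied to each of these systems,
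\begin{equation}
\mathcal D_c\circ\Tr_{Y_{\bar c}}\circ\,\mathcal E=\Lambda_c,\qquad
\Tr_{Y_{\bar c}}\circ\,\mathcal E=\mathcal S_c\circ\Lambda_c,\qquad
\mathcal D_c\circ\Tr_{Y_{\bar c}}=\Lambda_c\circ\mathcal F.\label{eq:red}
\end{equation}
Let Alice apply $\mathcal E$, let the parties run Lemma~\ref{lem:three}, and let Bob apply $\mathcal D_c$. The first identity gives correctness. The second converts Bob's simulators in Conditions 4 and 5, and the third converts Alice's simulator. Condition 3 is inherited by regarding Alice's purification of $\mathcal E$ as part of the reference. If $Y_0$ has $\ell_0$ qubits and each of $Y_1,Y_2$ has $\ell_1$ qubits per input system, we obtain
\begin{equation}
C^{\mathrm{mal}}(\epsilon)\geq\min\Big\{\frac\epsilon{\ell_1},\ \frac{1-\epsilon}{\ell_0+\ell_1}\Big\}.\label{eq:rate}
\end{equation}

\subsubsection{Conjugate bases}
On three qubits $Y_0Y_1Y_2$, the operators
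\[
\bar Z_1=Z_0Z_1,\qquad\bar Z_2=X_0X_1,\qquad\bar X_1=X_0X_2,\qquad\bar X_2=Z_0Z_2
\]
satisfy the relations of the Pauli operators of two qubits. They thus define a two-qubit subsystem. Let $\mathcal E$ place two input qubits in this subsystem and make the complementary qubit maximally mixed. Let $\mathcal F$ trace out the complementary qubit, and let $\mathcal D_c$ be the Bell measurement on $Y_0Y_c$. Then $\mathcal D_1$ measures $\bar Z_1,\bar Z_2$ and $\mathcal D_2$ measures $\bar X_1,\bar X_2$, which gives the first and third identities in \eqref{eq:red}. An encoded state is a linear combination of products of the four operators. Tracing out $Y_2$ removes exactly the products that contain some $\bar X_k$, and tracing out $Y_1$ removes those that contain some $\bar Z_k$. This gives the second identity. Since $\ell_0=\ell_1=\frac12$, \eqref{eq:rate} proves (i).

\subsubsection{Classical bits}
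Alice measures her input in the computational basis. She may then write string $c$ directly in $Y_c$, which has $(\ell_0,\ell_1)=(0,1)$. Alternatively, she may use superdense coding \cite{dense}: each two bits of string $c$ select a Bell state, with one half in $Y_0$ and the other in $Y_c$. This has $(\ell_0,\ell_1)=(1,\frac12)$. Both encodings satisfy \eqref{eq:red}, with $\mathcal F$ reading both strings. Using the second on a fraction $f$ of the input gives $(\ell_0,\ell_1)=(f,1-f/2)$. Take $f=1$ for $\epsilon\leq\frac14$, $f=2-4\epsilon$ for $\frac14\leq\epsilon\leq\frac12$, and $f=0$ for $\epsilon\geq\frac12$, approximating $f$ by rationals if necessary. Then \eqref{eq:rate} proves (ii).

\subsubsection{Pauli subalgebras}
Let $\mathcal U_c\subseteq\mathbb F_2^{2q}$ be the subspace that labels the Pauli operators in $\cA_c$. Alice applies a uniformly random Pauli operator to her input. This multiplies the Pauli component labeled $u$ by $(-1)^{f(u)}$, for a uniformly random linear functional $f$. She places the result in $Y_0$, together with the restriction of $f$ to $\mathcal U_1\cap\mathcal U_2$. Specifying $f$ on $\mathcal U_c$ takes
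\[
\dim\mathcal U_c-\dim(\mathcal U_1\cap\mathcal U_2)=\log\frac{\dim\cA}{\dim\cA_{\bar c}}
\]
further bits. She encodes these in Bell pairs split between $Y_0$ and $Y_c$, treating two inputs at a time and padding the shorter of $Y_1,Y_2$.

From $Y_0Y_c$, Bob reads $f$ on $\mathcal U_c$, decrypts with any linear extension, and applies $\Lambda_c$. Averaging over the remaining values of $f$ removes every Pauli component outside $\mathcal U_c$, so the first two identities in \eqref{eq:red} hold. For the third, $\mathcal F$ reads both restrictions, which agree on the intersection by construction, and decrypts with a common linear extension.

Here $\ell_1=\frac12\max_c\log(\dim\cA/\dim\cA_c)$ lies in $[\frac12,q]$, and $\ell_0\leq5q$. For $\epsilon\leq1/(10q+2)$, the minimum in \eqref{eq:rate} is therefore $\epsilon/\ell_1$, which is at least $\epsilon/\log\lambda$ by \eqref{eq:dim}. This proves (iii).

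\section{Concluding Remarks}\label{sec:concl}

In the exact honest-but-curious model, the erasures in a quantum oblivious transfer pay for the index of the chosen subalgebra in the algebra generated by all the alternatives. For two tensor factors, this is the size of the non-chosen state. When unerased qubits are also limited, the whole Jones tower enters the capacity.

Three questions remain open. First, our converse counts ranks and relies on exact correctness and privacy, and we have not extended it to vanishing errors. Second, we do not know whether \eqref{eq:cap} is achievable with stepwise privacy and no quantum link. Third, we do not know whether the cost $\log\lambda$ is achievable against malicious parties for every family, for instance for the qutrit family of Corollary~\ref{cor:ex}(iii).

\appendix[Proof of Corollaries~\ref{cor:index} and~\ref{cor:ex}]

By \eqref{eq:cap}, $C(\epsilon)$ is the largest $\rho$ such that
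\begin{equation}
\rho\log p_k\leq1-\epsilon+k\epsilon\qquad\text{for all }k\geq0.\label{eq:lin}
\end{equation}

\emph{Realizing an inclusion.} Let $\mathcal B\subsetneq\cA$ be an inclusion with a connected graph, such that the image of $\mathcal B$ in each block of $\cA$ is not scalar. We claim that finitely many conjugates of $\mathcal B$ by unitaries of $\cA$ form a family that generates $\cA$. The algebra generated by all conjugates contains a nonzero traceless element $UaU^\dagger-a$ of any given block, obtained from a suitable $a\in\mathcal B$ and a unitary $U$ that is trivial on the other blocks. Conjugation acts irreducibly on traceless matrices, so this algebra contains the entire block. Finitely many conjugates suffice because the dimension is finite. They all have the inclusion matrix of $\mathcal B$. Connectedness of the graph gives $\mathcal B\cap\cA'=\mathbb CI$, and hence \eqref{eq:conn}.

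\emph{Corollary~\ref{cor:index}.} We have $p_{2r+1}\geq\max_c\one^TT_c^r\one\geq\lambda^{2r}$. Letting $r\to\infty$ in \eqref{eq:lin} gives $C(\epsilon)\leq\epsilon/\log\lambda$. By \eqref{eq:growth}, the rate $\rho=\epsilon/\log\lambda$ satisfies \eqref{eq:lin} as soon as $\frac32\rho\log d\leq1-\epsilon$. Kronecker's theorem \cite[Th.~1.1.1]{ghj} states that the norm of an integer matrix is either at least $2$ or equal to $2\cos(\pi/q)$ for an integer $q\geq2$. Since $\lambda>1$, only $q\geq4$ is possible. The path with $q-1$ vertices has norm $2\cos(\pi/q)$. It is realized by the construction above, with all blocks of $\mathcal B$ equal to $M_2$.

\emph{Corollary~\ref{cor:ex}(i).} Each $N_c$ is a column and each $T_c$ is a scalar. Thus $p_{2r+1}=d\lambda^{2r}$ and $p_{2r+2}=p_2\lambda^{2r}$. Moreover, $d=\bd_c^TN_c\leq p_0\lambda$. Hence \eqref{eq:lin} is equivalent to its cases $k=0$ and $k=2$ together with $\rho\log\lambda\leq\epsilon$. For bases, $p_0=d$, $\lambda=\sqrt d$, and $p_2=p_0\lambda^2$, so the case $k=2$ is redundant.

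\emph{Corollary~\ref{cor:ex}(ii).} Here $\bD=\one$ and $N_c^T\one=\one$, and $T_c$ is a direct sum of all-ones matrices, one for each fiber. Thus $p_0=a$, $p_1=d$, $\lambda^2=b$, and $p_{2r+2}=p_{2r+1}\leq d\lambda^{2r}$. Hence \eqref{eq:lin} is equivalent to its cases $k=0$ and $k=1$ together with $\rho\log\lambda\leq\epsilon$.

\emph{Corollary~\ref{cor:ex}(iii).} Here $\cA=M_2\oplus\mathbb C$, $\bd_c=(1,1)^T$, and $N_c=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, whose norm is $\varphi$. Thus $p_0=2$ and $p_k\leq\|\bd_c\|\,\varphi^k\|\one\|=2\varphi^k$, which gives the formula.

\emph{Corollary~\ref{cor:ex}(iv).} Realize the inclusion $M_2\oplus\mathbb C\subset M_5\oplus M_3$ with $\bd_c=(2,1)^T$ and $N_c=N\triangleq\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Then $p_k=\bd_c^TN^k\one$ is the sequence $3,8,21,55,\ldots$, with $p_{k+1}=3p_k-p_{k-1}$. It follows that $p_k^2-p_{k-1}p_{k+1}=1$, so $\log p_k$ is positive, increasing, and strictly concave in $k$. For each $k_0\geq1$, there is therefore an open interval of slopes for which the line through $(k_0,\log p_{k_0})$ passes strictly above all other points $(k,\log p_k)$. Such a line has positive slope and intercept, so it has the form $k\mapsto(1-\epsilon+k\epsilon)/\rho$. As its slope increases, so does $\epsilon$. Hence every term $k_0\geq1$ of \eqref{eq:cap} is the unique minimizer on an open interval of $\epsilon$.

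\end{document}
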